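# The Range of Validity of Extremal Expectile Predictions for Elliptical Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an elliptical random field, that is, a scale mixture of a Gaussian field, with finite mean and observed at $N$ sites. Maume-Deschamps, Rullière and Usseglio-Carleve predict an extreme conditional expectile by a power of an unconditional one. We characterize the fields for which this prediction is asymptotically exact for at least two values of $N$. Either the marginal tail is lighter than lognormal, in a precise local sense, and affine expectile regression is already asymptotically exact; or it is regularly varying with index $-\nu<-1$, under an explicit condition on its slowly varying part. No regularity of the tail is assumed. Two values of $N$ are needed: for every $N$ and every $\nu>1$, we construct a field with moment index $\nu$, not regularly varying, for which the prediction works with $N$ observations and with no other number. In the regularly varying case, we also prove a lower bound on the prediction error, attained by Student fields.

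**Keywords:** *Elliptical distribution; Expectile regression; Extremal expectile; Mercerian theorem; Regular variation.*

**AMS Classification:** 60G60; 60G70; 62M30; 40E05

## 1. Introduction

Kriging predicts the conditional mean of a random field by an affine function of $N$ observed values. With the asymmetric loss of Newey and Powell (1987), the same approach gives an affine prediction of a conditional expectile. For elliptical fields, Maume-Deschamps et al. (2018) showed that this prediction can be very inaccurate at levels $\alpha$ close to 1. They introduced the extremal predictor

$$\hat{\hat e}_\alpha=\mu_{2|1}+\sigma_{2|1}\left[\Psi_R^{-1}\left(1+\frac{1-\alpha}{(2\alpha-1)\ell}\right)\right]^{1/\gamma},\tag{1.1}$$

where $\mu_{2|1}$ and $\sigma_{2|1}$ are the Kriging location and scale, and $\Psi_R$ is the function whose inverse gives the unconditional expectiles. Writing $\Psi_{R^*}$ for its conditional counterpart, their Theorem 5.3 states that $\hat{\hat e}_\alpha$ is equivalent to the conditional expectile if

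$$\lim_{x\to\infty}\frac{\Psi_{R^*}(x)-1}{\Psi_R(x^\gamma)-1}=\ell\in(0,\infty),\tag{1.2}$$

together with a second, technical assumption. They examined (1.2) on four parametric families.

The analogous assumption for quantiles appears in Maume-Deschamps et al. (2017), where it is found to fail for Laplace fields. Usseglio-Carleve (2018, Proposition 2.2), the closest later work, derived it from second order regular variation with a negative second order parameter. These results give sufficient conditions. To our knowledge, no converse is available.

We ask for which fields *some* choice of $\gamma$ and $\ell$ makes (1.1) asymptotically exact, whether or not (1.2) holds. Assuming only a finite mean, we prove the following.

* Expectile regression, which is the case $\gamma=\ell=1$, is asymptotically exact if and only if the standardized marginal tail satisfies $x\overline\Phi_R(\lambda x)/\overline\Phi_R(x)\to0$ for all $\lambda>1$ (Theorem 4.1).
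* If this condition fails and (1.1) works for two values of $N$, the tail must be regularly varying (Theorem 5.1). This gives a necessary and sufficient condition for any set of at least two values of $N$ (Theorem 5.2).
* One value of $N$ does not force regular variation, even under (1.2) (Theorem 6.2).
* For a regularly varying tail of index $-\nu<-1$, the relative error cannot be $o(e_\alpha^{-2})$, where $e_\alpha$ is the conditional expectile, except for at most one value of the Mahalanobis distance of the observations (Theorem 5.3).

Deducing regular variation from a comparison of two integral transforms is a Mercerian problem; see Drasin and Shea (1976), Bingham et al. (1987, Chapter 5) and, for several kernels, Bingham and Inoue (2000). From that literature we borrow the idea of passing to a limiting convolution equation. Here the transforms are compared at the distant points $x$ and $x^\gamma$, and only through their inverses. One value of $N$ leads to an approximate equation with rescaling, of the type studied by Bogachev et al. (2015). Two values give two rescalings, and the proof rests on the fact that they do not commute.

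Sections 2 and 3 set up the model and identify the only possible exponent $\gamma$. Section 4 treats expectile regression and Section 5 the extremal predictor. Section 6 contains the counterexample and Section 7 concludes. The two longest proofs are in the Appendix.

## 2. Elliptical distributions

Following the representation of consistent elliptical distributions in Kano (1994), we consider a field

$$X(t)=\mu(t)+S\,G(t),$$

where $G$ is a centered Gaussian field and $S>0$ is independent of $G$. We always assume $\mathbb E[S]<\infty$, so that expectiles exist. The *moment index* is

$$\nu=\sup\{p:\mathbb E[S^p]<\infty\}\in[1,\infty].$$

Let $Z$ be an independent standard Gaussian variable, with density $\varphi$ and tail $\overline\Phi$. The standardized marginal tail is $\overline\Phi_R(x)=\mathbb P(SZ>x)$.

Let $X_1\in\mathbb R^N$ collect the observations and let $X_2$ be the value at a new site. The covariance matrix $\Sigma$ of $G$ at these $N+1$ sites is assumed invertible. In block notation,

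$$\mu_{2|1}=\mu_2+\Sigma_{21}\Sigma_{11}^{-1}(x_1-\mu_1),\qquad \sigma_{2|1}^2=\Sigma_{22}-\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12}.$$

We put $q=(x_1-\mu_1)^T\Sigma_{11}^{-1}(x_1-\mu_1)$ and assume $q>0$, which holds almost surely. Gaussian conditioning and Bayes' formula give the following classical fact.

**Proposition 2.1** (Conditional distribution)**.** *Given $X_1=x_1$, $X_2$ has the law of $\mu_{2|1}+\sigma_{2|1}S^*Z$, where $S^*$ is independent of $Z$ and $\mathbb P(S^*\in ds)=w(s)\mathbb P(S\in ds)$, with*

$$w(s)=\frac{s^{-N}e^{-q/(2s^2)}}{D},\qquad D=D_N(q)=\mathbb E\big[S^{-N}e^{-q/(2S^2)}\big].$$

We write $f\in RV_{-p}$ if $f(\lambda x)/f(x)\to\lambda^{-p}$ for all $\lambda>0$. Items (a)–(c) below follow from Karamata's theorems and the monotone density theorem (Bingham et al., 1987, Sections 1.5–1.7). Item (d) is the lemma of Breiman (1965).

**Proposition 2.2.** *Let $p>0$ and let $m$ be a finite measure on $(0,\infty)$.*

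(a) *For $f$ positive and nonincreasing, $f\in RV_{-p-1}$ if and only if $\int_x^\infty f$ is finite and in $RV_{-p}$. In that case $xf(x)\sim p\int_x^\infty f$.*

(b) *If $m((x,\infty))\in RV_{-p}$ and $j>0$, then $\int_{(x,\infty)}s^{-j}m(ds)\sim\frac{p}{p+j}x^{-j}m((x,\infty))$.*

(c) *If the Laplace transform of $m$ is in $RV_{-p}$, so is $y\mapsto m((0,1/y))$.*

(d) *If $\mathbb P(S>x)\in RV_{-p}$, then $\mathbb P(SZ>x)\sim\mathbb E[Z_+^p]\,\mathbb P(S>x)$.*

The letters $c$ and $C$ denote positive constants that may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$ for large arguments.

## 3. Theoretical Expectiles

### 3.1. General expression

For $u>0$ and $p>1$, let

$$k(u)=\frac{\mathbb E[(Z-u)_+]}{u}=\frac1u\int_1^\infty\frac{\varphi(uv)}{v^2}\,dv,\qquad K(p)=\int_0^\infty u^{p-1}k(u)\,du=\frac{2^{(p-3)/2}}{p\sqrt{2\pi}}\,\Gamma\!\left(\frac{p-1}{2}\right).\tag{3.1}$$

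Note that $k(u)\sim\varphi(0)/u$ at $0$ and $\log k(u)\sim-u^2/2$ at infinity. For $x>0$ and real $m\ge0$, define

$$H_m(x)=\mathbb E\big[S^{-m}k(x/S)\big],\qquad H=H_0=\Psi_R-1,\qquad H_*(x)=\mathbb E\big[k(x/S^*)\big]=\Psi_{R^*}(x)-1.$$

For $\alpha>1/2$, put $\varepsilon=(1-\alpha)/(2\alpha-1)$. By Proposition 3.4 and Theorem 4.4 of Maume-Deschamps et al. (2018), the conditional expectile and the expectile regression predictor are

$$e_\alpha=\mu_{2|1}+\sigma_{2|1}H_*^{-1}(\varepsilon),\qquad \hat e_\alpha=\mu_{2|1}+\sigma_{2|1}H^{-1}(\varepsilon).$$

In (1.1), the bracket is $H^{-1}(\varepsilon/\ell)$. By symmetry, we only consider $\alpha\to1$.

**Lemma 3.1.** *Let $F$ be $H_*$ or one of the $H_m$, and let $h(t)=-\log F(e^t)$.*

(i) *$F$ is a decreasing bijection of $(0,\infty)$, and $xF(x)$ is nonincreasing.*

(ii) *$e^{-2t}h'(t)$ is nonincreasing.*

(iii) *For $m<m'$ and $\lambda>1$, we have $x^{m'-m}H_{m'}(\lambda x)\le CH_m(x)$.*

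(iv) *If $S$ is unbounded, then $H_*\sim H_N/D$, and $H_m=o(H)$ for $m>0$.*

(v) *$H(x)\le C\big(x^NH_*(x)+H(2x)\big)$.*

*Proof.* By (3.1),

$$k(\lambda u)\le\lambda^{-1}e^{-(\lambda^2-1)u^2/2}\,k(u),\qquad\lambda\ge1,\tag{3.2}$$

which gives (i) and (iii). Also, $F(\sqrt y)$ is a mixture of the log-convex functions $y^{-1/2}e^{-ay}$. It is therefore log-convex, which is (ii).

For $A>0$ and $x\ge1$, (3.2) bounds the contribution of $\{S\le A\}$ to $H_m(x)$ by $e^{-(x^2-1)/(2A^2)}H_m(1)$. If $S$ is unbounded, then $H_m(x)\ge c\,k(x/(2A))$, so this contribution is negligible. Letting $A\to\infty$ gives (iv).

Let $s_0$ be a median of $S$. Since $k(x/s)$ increases with $s$, we have $H(x)\le2\,\mathbb E[k(x/S);S\ge s_0]$. For (v), use $w(S)\ge cx^{-N}$ when $s_0\le S\le x$, and $k(u)\le Ck(2u)$ when $u=x/S<1$. □

**Lemma 3.2.** *Let $1<\nu<\infty$. If one of $H$, $\overline\Phi_R$ and $\mathbb P(S>\cdot)$ is in $RV_{-\nu}$, so are the others, and for every integer $m\geq1$,*

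$$H_m(x)\sim\frac{K(\nu+m)}{K(\nu)}\,x^{-m}H(x).\tag{3.3}$$

*Proof.* We use Proposition 2.2. Since $xH(x)=\int_x^\infty\overline\Phi_R$, the first two conditions are equivalent by (a). The third implies them by (d), which gives $H(x)\sim\nu K(\nu)\mathbb P(S>x)$.

Conversely, let $H\in RV_{-\nu}$. By (a), $-x^2H'(x)=\mathbb E[S\varphi(x/S)]$ is in $RV_{1-\nu}$. This is a Laplace transform in the variable $x^2/2$, so $\mathbb E[S;S>x]\in RV_{1-\nu}$ by (c). Then $\mathbb P(S>x)\in RV_{-\nu}$ by (b).

Finally, take $N=m$. By (b), $D\,\mathbb P(S^*>x)\sim\frac{\nu}{\nu+m}x^{-m}\mathbb P(S>x)$. Applying the first paragraph to $S^*$ and using Lemma 3.1(iv) gives (3.3). □

### 3.2. Valid pairs

**Definition 3.1.** *A pair $(\gamma,\ell)\in(0,\infty)^2$ is* valid *at $(N,q)$ if $[H^{-1}(\varepsilon/\ell)]^{1/\gamma}\sim H_*^{-1}(\varepsilon)$ as $\varepsilon\to0$, that is, if $\hat{\hat e}_\alpha\sim e_\alpha$. An integer $N\ge1$ is* admissible *if some pair is valid at $(N,q)$ for some $q>0$.*

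For decreasing bijections $f,g$ of $(0,\infty)$, write $f\approx g$ if, for every $\lambda>1$,

$$g(\lambda x)\le f(x)\le g(x/\lambda)\quad\text{for large }x.$$

Setting $\varepsilon=f(x)$ shows that this means $f^{-1}\sim g^{-1}$ at $0$. Thus $\approx$ is an equivalence relation, and

$$(\gamma,\ell)\text{ is valid}\iff H_*(x)\approx\ell H(x^\gamma).\tag{3.4}$$

The relation is preserved by the substitution $x\mapsto x^r$, $r>0$, and by multiplying both sides by the same constant. If $xg(x)$ is nonincreasing, then $f\sim g$ implies $f\approx g$. In particular, (1.2) alone implies validity. Conversely, $f\approx g$ implies $f\sim g$ if $g$ is regularly varying, or if $\log g(e^t)$ is Lipschitz for large $t$.

**Proposition 3.3.** *If $(\gamma,\ell)$ is valid at $(N,q)$, then $\gamma=1+N/\nu$, where $N/\infty=0$.*

*Proof.* Let $\iota(F)=\sup\{p:\int_1^\infty x^{p-1}F(x)\,dx<\infty\}$. This quantity is invariant under $\approx$. For $p>1$, $\int_0^\infty x^{p-1}H(x)\,dx=K(p)\mathbb E[S^p]$, and $xH(x)$ is bounded. Hence $\iota(H)=\nu$, and likewise $\iota(H_*)=\nu+N$. For finite $\nu$, (3.4) gives $\nu+N=\gamma\nu$.

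Now let $\nu=\infty$. If $\gamma<1$, then (3.4) and Lemma 3.1(i) give, for large $x$,

$$\ell H((2x)^\gamma)\le H_*(x)\le\|w\|_\infty H(x)\le Cx^{\gamma-1}H((2x)^\gamma),$$

which is impossible.

Suppose $\gamma>1$. For $p>1$, the function $x^pH(x)$ vanishes at $0$ and at infinity, so it has a maximizer $x_p$. Since $xH(x)$ is bounded and positive, $x_p\to\infty$ as $p\to\infty$. Moreover, $H(\lambda x_p)\le\lambda^{-p}H(x_p)$ for all $\lambda>0$. For large $p$, Lemma 3.1(v) and (3.4) thus give

$$c\,x_p^{-N}H(x_p)\le H_*(x_p)\le\ell H((x_p/2)^\gamma)\le\ell\,(2^\gamma x_p^{1-\gamma})^pH(x_p),$$

with $c$ independent of $p$. This fails as $p\to\infty$. □

## 4. Expectile Regression

By Proposition 3.3, only $\gamma=1$ can work when all moments are finite. The next result says exactly when it does.

**Theorem 4.1** (Validity of expectile regression)**.** *The following are equivalent.*

(i) *Some pair $(1,\ell)$ is valid at some $(N,q)$.*

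(ii) *Every pair $(1,\ell)$ is valid at every $(N,q)$. In particular, $\hat e_\alpha\sim e_\alpha$.*

(iii) *For every $\lambda>1$,*

$$\lim_{x\to\infty}\frac{x\,\overline\Phi_R(\lambda x)}{\overline\Phi_R(x)}=0.\tag{4.1}$$

*Proof.* Condition (iii) is equivalent to

$$xH(\lambda x)/H(x)\to0\quad\text{for every }\lambda>1.\tag{4.2}$$

Indeed, $xH(x)=\int_x^\infty\overline\Phi_R$, so (4.2) follows from (4.1) by integration. The converse follows from $H(x)-2H(2x)\le\overline\Phi_R(x)$ and $(\lambda-1)\overline\Phi_R(\lambda^2x)\le H(\lambda x)$.

Since $H_*\le H_N/D$, Lemma 3.1(iii) gives

$$H_*(\lambda x)\le Cx^{-N}H(x).\tag{4.3}$$

Under (i), we get $\ell H(\lambda^2x)\le Cx^{-N}H(x)$ for large $x$. Using this twice gives $H(\lambda^4x)\le Cx^{-2N}H(x)$, hence (4.2).

Assume (4.2). By iteration, $x^NH(\lambda x)/H(x)\to0$ for every $\lambda>1$. Lemma 3.1(v) then gives $H_*(x)\ge cx^{-N}H(x)\ge\ell H(\lambda x)$ for large $x$. By (4.3), also $H_*(x)\le\ell H(x/\lambda)$ for large $x$. This proves (ii), which implies (i). □

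**Corollary 4.2.** *If all moments of $S$ are finite and $\liminf_{x\to\infty}|\log\mathbb P(S>x)|/(\log x)^2<\infty$, then no $N$ is admissible.*

*Proof.* Otherwise (4.1) holds, so $\overline\Phi_R(\lambda^{j+1})\le\lambda^{-j}\overline\Phi_R(\lambda^j)$ for large $j$. Hence $\liminf|\log\overline\Phi_R(x)|/(\log x)^2\ge1/(2\log\lambda)$ for every $\lambda>1$. This contradicts $\overline\Phi_R(x)\ge\overline\Phi(1)\mathbb P(S>x)$. □

### 4.1. Examples

*4.1.1. Bounded scale.* Condition (4.2) follows from (3.2). By Proposition 3.3 and Lemma 3.1(iv), no other field with $\nu=\infty$ can satisfy (1.2).

*4.1.2. Laplace example.* The marginal tail is exponential, so (4.1) holds. Expectile regression is asymptotically exact, although (1.2) fails.

*4.1.3. Lognormal example.* Let $\log S\sim\mathcal N(0,\tau^2)$ with $\tau>0$. By Corollary 4.2, no pair is valid. Here $H_m(x)=e^{m^2\tau^2/2}H(e^{m\tau^2}x)$. Lemma 3.1(iv) gives $H(\lambda x)=o(H(x))$ for all $\lambda>1$, and then $H_*(x)\approx H(e^{N\tau^2}x)$. Thus $\hat e_\alpha/e_\alpha\to e^{N\tau^2}$.

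## 5. Extremal Expectiles

### 5.1. Range of validity

We turn to finite $\nu$. The following converse is our main result. Its proof is in the Appendix.

**Theorem 5.1.** *If $\nu<\infty$ and two distinct integers are admissible, then $\nu>1$ and $\overline\Phi_R\in RV_{-\nu}$.*

**Theorem 5.2** (Characterization)**.** *Let $I$ be a set of at least two positive integers. Every $N\in I$ is admissible if and only if one of the following holds.*

(A) *Condition (4.1) holds for every $\lambda>1$.*

(B) *$\overline\Phi_R(x)=x^{-\nu}L(x)$, where $1<\nu<\infty$, $L$ is slowly varying, and for every $N\in I$ the limit*

$$a_N=\lim_{x\to\infty}\frac{L(x)}{L(x^{1+N/\nu})}$$

*exists in $(0,\infty)$.*

*For $N\in I$ and $q>0$, the valid pairs in case (A) are all the pairs $(1,\ell)$. In case (B), the only valid pair is*

$$\gamma=1+\frac N\nu,\qquad \ell=\frac{a_N\,K(\nu+N)}{D_N(q)\,K(\nu)}.\tag{5.1}$$

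*Proof.* If $\nu=\infty$, apply Proposition 3.3 and Theorem 4.1. These results also show that (A) forces $\nu=\infty$.

If $\nu<\infty$, Theorem 5.1 reduces the question to $\overline\Phi_R\in RV_{-\nu}$ with $\nu>1$. Validity is then equivalent to $H_*(x)\sim\ell H(x^\gamma)$, and necessarily $\gamma=1+N/\nu$. By Lemmas 3.1(iv) and 3.2,

$$\frac{H_*(x)}{H(x^\gamma)}\sim\frac{K(\nu+N)}{D_N(q)K(\nu)}\,\frac{L(x)}{L(x^\gamma)}.$$

So a given $N$ is admissible exactly when $a_N$ exists, and the valid pair is then (5.1). □

For Student fields, $a_N=1$, and (5.1) gives the coefficients in Table 3 of Maume-Deschamps et al. (2018). Table 1 collects some examples. Its last line shows that regular variation alone is not sufficient.

| Field | Assumption (1.2) | Valid pairs |
|---|---|---|
| Laplace | fails | $(1,\ell)$ for every $\ell$ |
| Lognormal $S$ | fails | none |
| $\mathbb P(S>x)\sim Cx^{-\nu}(\log x)^b$ | holds | (5.1), with $a_N=\gamma^{-b}$ |
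| $\mathbb P(S>x)\sim Cx^{-\nu}e^{\sqrt{\log x}}$ | fails | none |

Table 1. Valid pairs at any $(N,q)$, where $\nu>1$ and $b\in\mathbb R$.

### 5.2. A lower bound on the error

The predictor accounts for $q$ only through $\ell$. This limits its accuracy, however close the tail is to a pure power. We measure the error on the standardized scale, with $x_\alpha=H_*^{-1}(\varepsilon)$ and $\hat x_\alpha=[H^{-1}(\varepsilon/\ell)]^{1/\gamma}$.

**Theorem 5.3.** *Let $\overline\Phi_R\in RV_{-\nu}$ with $\nu>1$, let $N$ be admissible, and use the pair (5.1). There is $q_0\in[-\infty,\infty]$ such that, for every $q>0$,*

$$\limsup_{\alpha\to1}\;x_\alpha^2\left|\frac{\hat x_\alpha}{x_\alpha}-1\right|\;\ge\;\frac{\nu+N-1}{2(\nu+N+2)}\,|q-q_0|.$$

*For the Student field with $\nu$ degrees of freedom, equality holds for all $q$, with $q_0=-\nu$.*

*Proof.* Let $p=\nu+N$, $\kappa=(p-1)/(2(p+2))$ and

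$$F_q(x)=D_N(q)H_*(x)=\mathbb E\big[S^{-N}e^{-q/(2S^2)}k(x/S)\big].$$

By (5.1), $\Lambda=\ell D_N(q)$ does not depend on $q$. With $\delta=D_N(q)\varepsilon$, we have $x_\alpha=y_q(\delta):=F_q^{-1}(\delta)$ and $\hat x_\alpha=y(\delta):=[H^{-1}(\delta/\Lambda)]^{1/\gamma}$. The function $y$ is the same for all $q$, and $y_q\sim y$ as $\delta\to0$.

Let $q<q'$. Since $K(p+2)/K(p)=2p\kappa$, (3.3) gives

$$F_q(x)-F_{q'}(x)=\tfrac12(q'-q)H_{N+2}(x)+O(H_{N+4}(x))\sim p\kappa(q'-q)x^{-2}H_N(x).$$

By Proposition 2.2(a), $-F_q'(x)\sim pH_N(x)/x$. Applying the mean value theorem to the left side of

$$F_q(y_{q'})-F_q(y_q)=F_q(y_{q'})-F_{q'}(y_{q'}),$$

we obtain $y\cdot(y_q-y_{q'})\to\kappa(q'-q)$.

Choose a sequence $\delta\to0$ along which $y\cdot(y-y_1)$ has a limit in $[-\infty,\infty]$, and write this limit as $\kappa(1-q_0)$. Along the same sequence, $y\cdot(y-y_q)\to\kappa(q-q_0)$ for every $q$. This proves the bound.

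In the Student case, $S$ has density $C_0s^{-\nu-1}e^{-\nu/(2s^2)}$. Expanding the exponential gives

$$F_q(x)=C_0K(p)x^{-p}\big[1-p\kappa(q+\nu)x^{-2}+O(x^{-4})\big],\qquad \Lambda H(x^\gamma)=C_0K(p)x^{-p}\big[1+O(x^{-2\gamma})\big].$$

As $\gamma>1$, it follows that $y\cdot(y-y_q)\to\kappa(q+\nu)$. □

## 6. A field with a single admissible number

We now show that Theorem 5.1 fails with one value of $N$. For $p>1$, let $\eta_p$ be a random variable with density $f_p(u)=e^{pu}k(e^u)/K(p)$. For $\operatorname{Re}z<p-1$,

$$B_p(z):=\mathbb E[e^{-z\eta_p}]=K(p-z)/K(p).$$

When $\nu<\infty$, set $M_m(t)=e^{(\nu+m)t}H_m(e^t)$ and $M=M_0$. Then $H\in RV_{-\nu}$ means that $M(t+u)/M(t)\to1$ for every $u$. For $\nu>1$,

$$M_m(t)=K(\nu+m)\,\mathbb E\big[S^\nu f_{\nu+m}(t-\log S)\big].\tag{6.1}$$

The construction needs a positive polynomial solution of a rescaling equation. It is supplied by the next lemma, proved in the Appendix by the saddle point method. For general asymptotics of such Appell polynomials, see Boyer and Goh (2008).

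**Lemma 6.1.** *Let $0<z_0<z_1$. Let $A$ be meromorphic on $\{\operatorname{Re}z<z_1\}$, with a simple pole at $z_0$ and no other pole, and positive on $(-\infty,z_0)$. For all large even $n$, the polynomial*

$$P_n(u)=\partial_z^n\big[A(z)e^{uz}\big]_{z=0}$$

*is positive on $\mathbb R$.*

**Theorem 6.2.** *Let $N\ge1$ and $1<\nu<\infty$. There is a scale $S$ with moment index $\nu$ such that (1.2) holds for this $N$ and every $q>0$, while $\overline\Phi_R$ is not regularly varying. For this field, $N$ is the only admissible integer.*

*Proof.* Let $\gamma=1+N/\nu$. By (3.1),

$$Q(z):=\frac{B_\nu(z/\gamma)}{B_{\gamma\nu}(z)}=C\,2^{(1-1/\gamma)z/2}\,\frac{\Gamma((\nu-1-z/\gamma)/2)}{\Gamma((\gamma\nu-1-z)/2)},$$

and the right side extends $Q$ meromorphically. Its zeros and poles are real. Its first pole, $z_0=\gamma(\nu-1)$, is simple. It has no zero and no other pole to the left of $\gamma\nu-1>z_0$.

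Since $Q(0)=1$, the product $A(z)=\prod_{j\ge0}Q(z/\gamma^j)$ converges locally uniformly away from its poles. It satisfies the hypotheses of Lemma 6.1 with $z_1=\min(\gamma\nu-1,\gamma z_0)$. Fix an even $n\ge2$ such that the monic polynomial $P=P_n$ is positive.

We have $\mathbb E[P(v-\eta_p)]=\partial_z^n[A(z)B_p(z)e^{vz}]_{z=0}$ and $A(z)B_{\gamma\nu}(z)=A(z/\gamma)B_\nu(z/\gamma)$. Therefore

$$\mathbb E[P(v-\eta_{\gamma\nu})]=\gamma^{-n}\,\mathbb E[P(\gamma v-\eta_\nu)],\qquad v\in\mathbb R.\tag{6.2}$$

Let $\langle t\rangle$ be the element of $\{1,\gamma,\gamma^2,\dots\}$ nearest to $t$, the smaller one in case of a tie. Define

$$\rho(t)=P(t-\langle t\rangle)\,\mathbb 1_{\{t\ge0\}},$$

and give $\log S$ the density $C_0e^{-\nu t}\rho(t)$. On $[0,\infty)$, $\rho$ is bounded away from zero and grows at most polynomially, so $S$ has moment index $\nu$. By (6.1),

$$M_m(t)=C_0K(\nu+m)\,\mathbb E[\rho(t-\eta_{\nu+m})].\tag{6.3}$$

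We claim that

$$\mathbb E[\rho(t-\eta_{\gamma\nu})]\sim\gamma^{-n}\,\mathbb E[\rho(\gamma t-\eta_\nu)].\tag{6.4}$$

The function $\delta(t)=|t-\langle t\rangle|$ is 1-Lipschitz, and $\delta(\gamma t)=\gamma\delta(t)$ for $t\ge1$. The bound $\rho(t-u)\le C(1+|u|)^n(1+\delta(t))^n$ justifies dominated convergence below. It suffices to check (6.4) along two kinds of sequences $t_i\to\infty$.

* If $\delta(t_i)\to\infty$, then $\rho(t_i-u)/\delta(t_i)^n\to1$ and $\rho(\gamma t_i-u)/\delta(t_i)^n\to\gamma^n$ for each $u$. This gives (6.4).
* If $t_i-\langle t_i\rangle\to v\in\mathbb R$, then $\rho(t_i-u)\to P(v-u)$ and $\rho(\gamma t_i-u)\to P(\gamma v-u)$. Now (6.4) follows from (6.2).

By (6.3), (6.4) and Lemma 3.1(iv), condition (1.2) holds with

$$\ell=\frac{\gamma^{-n}K(\nu+N)}{D_N(q)K(\nu)}.$$

On the other hand, $M(\gamma^j+v)\to C_0K(\nu)\mathbb E[P(v-\eta_\nu)]$ as $j\to\infty$. The limit is a positive nonconstant polynomial in $v$, so $H\notin RV_{-\nu}$. Since $-\nu$ is the only possible index, Lemma 3.2 shows that $\overline\Phi_R$ is not regularly varying. Theorem 5.1 then excludes a second admissible integer. □

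## 7. Conclusion

If the extremal predictor is to work for more than one number of observations, its range consists of exactly two classes of fields. In the first, it is equivalent to affine expectile regression. In the second, the tail is regularly varying, the coefficients are unique, and the error obeys a lower bound attained by Student fields. Lognormal scales belong to neither class.

Fields with a single admissible number exist for every $N$ and every finite $\nu>1$. Proposition 3.3 determines their exponent, but we have not described all of them.

## 8. Appendix

### Proof of Theorem 5.1

We use the notation of Section 6 and begin with two lemmas. Let $\mathcal B=\{0\}\cup\{-1,1,3,5,\dots\}$.

**Lemma 8.1.** *Let $1<\nu<\infty$ and $N\ge1$. There is a random variable $\xi_N\ge0$, with all moments finite, such that*

$$M(t)=\frac{K(\nu)}{K(\nu+N)}\,\mathbb E[M_N(t+\xi_N)].$$

*Its mean ($j=1$) and variance ($j=2$) are*

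$$\kappa_j(\xi_N)=\sum_{b\in\mathcal B}\big[(\nu+b)^{-j}-(\nu+N+b)^{-j}\big].$$

*Proof.* Let $W\sim Beta(\frac{\nu-1}2,\frac N2)$. Independently, let $Y$ equal $0$ with probability $\nu/(\nu+N)$ and be exponential with rate $\nu$ otherwise. For $\xi_N=Y-\frac12\log W$, formula (3.1) gives, near $z=0$,

$$\mathbb E[e^{-z\xi_N}]=\frac{K(\nu+z)\,K(\nu+N)}{K(\nu)\,K(\nu+N+z)}.$$

So $\eta_\nu$ has the law of $\eta_{\nu+N}-\xi_N$, with independent terms. By continuity of the densities, $f_\nu(t)=\mathbb E[f_{\nu+N}(t+\xi_N)]$ for all $t$. Inserting this in (6.1) proves the identity. The cumulants follow from the series for the digamma function and its derivative. □

The second lemma is the noncommutation property mentioned in the Introduction.

**Lemma 8.2.** *Let $1<\nu<\infty$, $1\le N<N'$, $\gamma=1+N/\nu$ and $\gamma'=1+N'/\nu$. With $\xi_N$ and $\xi_{N'}$ independent, set*

$$U=\gamma\gamma'\xi_N+\gamma'\xi_{N'},\qquad U'=\gamma\gamma'\xi_{N'}+\gamma\xi_N.$$

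*Then $U$ and $U'$ differ in mean or in variance.*

*Proof.* Let $(v_0,v_1,v_2)=(1/\nu,\,1/(\nu+N),\,1/(\nu+N'))$. For $b\ge-1$, put $y_i=1/(1+bv_i)>0$ and $g_i=v_iy_i$. For $j=1,2$, Lemma 8.1 gives

$$\kappa_j(U')-\kappa_j(U)=(\gamma\gamma'\nu)^j\sum_{b\in\mathcal B}\Delta_j(b),$$

where

$$\Delta_j(b)=(v_1^j-v_0^j)(g_2^j-g_0^j)-(v_2^j-v_0^j)(g_1^j-g_0^j).$$

Using $g_i-g_0=(v_i-v_0)y_0y_i$, we find

$$\begin{aligned}\Delta_1(b)&=(v_1-v_0)(v_2-v_0)\,y_0\,(y_2-y_1)=-V\,b\,y_0y_1y_2,\\ \Delta_2(b)&=(v_1-v_0)(v_2-v_0)\,y_0\big[(v_0+v_1)(g_0+g_2)y_2-(v_0+v_2)(g_0+g_1)y_1\big],\end{aligned}$$

with $V=(v_1-v_0)(v_2-v_0)(v_2-v_1)\ne0$.

Let $\theta(b)=\sum_{i\ne i'}v_ig_{i'}$, the sum being over the six ordered pairs. Expanding gives

$$y_2\big[\theta(b)-(v_0+v_1)(g_0+g_2)\big]=g_1g_2+y_0y_1y_2\,v_0\,(v_1+v_2+bv_1v_2-v_0).$$

The right side is symmetric in the indices 1 and 2. Hence the bracket in $\Delta_2(b)$ equals $\theta(b)(y_2-y_1)$, that is, $\Delta_2(b)=\theta(b)\Delta_1(b)$. Therefore

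$$\sum_{b\in\mathcal B}\Delta_2(b)-\theta(0)\sum_{b\in\mathcal B}\Delta_1(b)=V\sum_{b\in\mathcal B}y_0y_1y_2\;b\,\big(\theta(0)-\theta(b)\big).$$

Since $\theta$ is strictly decreasing, every term of the last sum with $b\neq0$ is positive. The two sums on the left thus cannot both vanish. □

*Proof of the theorem.* Let $N<N'$ be admissible. Their exponents are $\gamma=1+N/\nu$ and $\gamma'=1+N'/\nu$ by Proposition 3.3. Put $d=N'-N$ and $r=\gamma'/\gamma>1$. As $S$ is unbounded, (3.4) and Lemma 3.1(iv) provide $\Lambda,\Lambda'>0$ such that

$$H_N(x)\approx\Lambda H(x^\gamma),\qquad H_{N'}(x)\approx\Lambda'H(x^{\gamma'})\approx\frac{\Lambda'}{\Lambda}H_N(x^r).\tag{8.1}$$

*Step 1: large scales do not dominate $H_N$.* Choose $B\ge4$ with $(4/B)^\gamma\le1/(4B)$, which is possible because $\gamma>1$. By (8.1) and Lemma 3.1(i), for large $x$,

$$H_N(Bx)\le\Lambda H((Bx/2)^\gamma)\le(4/B)^\gamma\Lambda H((2x)^\gamma)\le\frac{H_N(x)}{4B}.$$

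Choose $u_0>0$ such that $k(u)\le2Bk(Bu)$ for $u\le u_0$. Splitting according to whether $x/S\le u_0$, we get

$$H_N(x)\le2BH_N(Bx)+(x/u_0)^dH_{N'}(x).$$

Thus, for large $x$,

$$H_N(x)\le Cx^dH_{N'}(x).\tag{8.2}$$

*Step 2: bounded slopes.* Let $h(t)=-\log H_N(e^t)$ and fix $\beta>0$. By (8.1), (8.2) and Lemma 3.1(iii), for large $t$,

$$ce^{-dt}H_N(e^{t+\beta})\le cH_{N'}(e^{t+\beta})\le H_N(e^{rt})\le CH_{N'}(e^{t-\beta/2})\le Ce^{-dt}H_N(e^{t-\beta}).$$

In other words,

$$h(t-\beta)-C\le h(rt)-dt\le h(t+\beta)+C.$$

Take $\beta=a^2$ with $a>0$, and subtract these bounds at $t$ and $t-a$:

$$h(rt)-h(rt-ra)\le h(t+a^2)-h(t-a-a^2)+C.$$

By Lemma 3.1(ii), the left side is at least $rae^{-2ra}h'(rt)$. The difference on the right is at most $(a+2a^2)e^{2(a+2a^2)}h'(t-a-a^2)$. Since $r>1$, a small enough $a$ gives $\vartheta<1$ such that, for large $t$,

$$h'(rt)\le\vartheta\,h'(t-a-a^2)+C.$$

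Hence $\max_{[0,T]}h'\le\vartheta\max_{[0,T]}h'+C$, with $C$ independent of $T$. So $h'$ is bounded on $[0,\infty)$.

*Step 3: polynomial bounds.* By Step 2, the relations (8.1) hold with $\sim$ in place of $\approx$. They read

$$M_N(t)\sim\Lambda M(\gamma t),\qquad M_{N'}(t)\sim\Lambda'M(\gamma't).\tag{8.3}$$

Step 2, (8.2) and Lemma 3.1(iii) also give $M_N\asymp M_{N'}$. By (8.3) and continuity,

$$C^{-1}M(t)\le M(rt)\le CM(t),\qquad t\ge0.\tag{8.4}$$

Let $h_0(t)=-\log H(e^t)$. Its increments $h_0(t)-h_0(t-1)$ are bounded for $t\ge0$, by (8.3) and Step 2. Lemma 3.1(ii) gives $0<h_0'(t)\le e^2(h_0(t)-h_0(t-1))$. Thus $\log M$ is Lipschitz on $[0,\infty)$.

Given $s,t\ge0$, take the least integer $j\ge0$ with $r^j\ge|s-t|$. The ratio $M(s/r^j)/M(t/r^j)$ is bounded, and applying (8.4) $j$ times at each point yields

$$M(s)\le C(1+|s-t|)^C\,M(t),\qquad s,t\ge0.\tag{8.5}$$

*Step 4: $\nu>1$.* Suppose $\nu=1$. Then $M(t)=\int_{e^t}^\infty\overline\Phi_R$ is decreasing. The inequality $u^Nk(2u)\le C\overline\Phi(u)$ gives $\overline\Phi_R(x)\ge cx^NH_N(2x)$. Fix $j$ with $r^j\ge\gamma$. For large $t$, Steps 2 and 3 give

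$$-M'(t)=e^t\overline\Phi_R(e^t)\ge cM_N(t)\ge cM(\gamma t)\ge cM(r^jt)\ge cM(t).$$

So $M$ decays exponentially, which contradicts (8.5) with $s=0$.

*Step 5: limiting equations.* Since $\xi_N\ge0$, Lemma 8.1 and (8.3) give

$$M(t)\sim\frac{\Lambda K(\nu)}{K(\nu+N)}\,\mathbb E\big[M(\gamma(t+\xi_N))\big],\tag{8.6}$$

and likewise for $N'$. Substituting each of these two relations into the other, we obtain

$$\mathbb E[M(t+U)]\sim\mathbb E[M(t+U')],\tag{8.7}$$

with $U,U'$ as in Lemma 8.2.

Let $\mathcal F$ be the set of locally uniform limits on $\mathbb R$ of $M(t_i+\cdot)/M(t_i)$, where $t_i\to\infty$. Since $\log M$ is Lipschitz on $[0,\infty)$, every such sequence has a convergent subsequence, and every $f\in\mathcal F$ is positive with $f(0)=1$. By (8.5), $f$ grows at most polynomially, and dominated convergence in (8.7) gives

$$\mathbb E[f(u+U)]=\mathbb E[f(u+U')],\qquad u\in\mathbb R.\tag{8.8}$$

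Along a further subsequence, $M(\gamma t_i+\cdot)/M(\gamma t_i)$ converges to some $g\in\mathcal F$. Then (8.6) gives

$$f(u)=\frac{\mathbb E[g(\gamma u+\gamma\xi_N)]}{\mathbb E[g(\gamma\xi_N)]}.\tag{8.9}$$

*Step 6: the limits are constant.* Let $\hat f$ be the Fourier transform of $f\in\mathcal F$, as a tempered distribution. Equation (8.8) says that

$$\big(\mathbb E[e^{i\omega U}]-\mathbb E[e^{i\omega U'}]\big)\hat f=0.$$

By Lemma 8.2, the smooth multiplier has no zero in some set $\{0<|\omega|<\omega_0\}$. The support of $\hat f$ therefore avoids this set, for every $f\in\mathcal F$.

By (8.9), each $f\in\mathcal F$ satisfies $\operatorname{supp}\hat f\subset\gamma\operatorname{supp}\hat g$ for some $g\in\mathcal F$. By induction, all these supports avoid $\{0<|\omega|<\gamma^j\omega_0\}$ for every $j$. Hence $\hat f$ is supported at $0$, and $f$ is a polynomial.

If $f$ were not constant, positivity would force its degree to be at least 2. Some derivative of $f$, possibly $f$ itself, would then be a quadratic satisfying (8.8). This would give $U$ and $U'$ the same mean and variance, contrary to Lemma 8.2.

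Thus $\mathcal F=\{1\}$ and $H\in RV_{-\nu}$. Lemma 3.2 completes the proof. □

### Proof of Lemma 6.1

After rescaling $z$ and $u$, assume $z_0=1$. Write $A(z)=a/(1-z)+A_1(z)$, where $a>0$ and $A_1$ is holomorphic on $\{\operatorname{Re}z<z_1\}$. Then $P_n/n!=a\,s_n+b_n$, with

$$s_n(u)=\sum_{j=0}^n\frac{u^j}{j!}=\frac1{n!}\int_0^\infty(u+v)^ne^{-v}dv,\qquad b_n(u)=\frac1{2\pi i}\oint\frac{A_1(z)e^{uz}}{z^{n+1}}\,dz.$$

It suffices to prove that $P_n(u)>0$ eventually along any sequence of even $n\to\infty$ and real $u=u_n$ with $u/n\to x\in[-\infty,\infty]$.

We have $s_n(u)=e^u\int_u^\infty v^ne^{-v}dv/n!$. Since $n$ is even, the law of large numbers for the Gamma distribution gives

$$s_n(u)\ge e^u/2\quad\text{eventually, if }x<1.\tag{8.10}$$

If $x\ne0$, put $\zeta=1/x\in\mathbb R$ and $m_n=u^n/n!>0$. By Fatou's lemma,

$$\liminf\frac{s_n(u)}{m_n}\ge\int_0^\infty e^{(\zeta-1)v}dv.\tag{8.11}$$

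Fix $z_2\in(1,z_1)$.

*Case $0\le x\le1/z_2$.* Cauchy's estimate gives $|b_n(u)|\le Ce^{z_2|u|}z_2^{-n}$. This is $o(e^u)$, because $(z_2-1)x\le1-1/z_2<\log z_2$. Positivity follows from (8.10).

*Case $x<0$ or $x>1/z_2$.* Here $\zeta<z_2$. We integrate over the boundary of $\{|z|\le n/|u|,\ \operatorname{Re}z\le z_2\}$. These contours stay in a compact set on which $A_1$ is bounded. The circular part is $z=(n/u)e^{i\phi}$ with $|\phi|\le\phi_n$, for some $\phi_n\in[\pi/2,\pi]$. It contributes

$$\Big(\frac{eu}{n}\Big)^n\frac1{2\pi}\int_{-\phi_n}^{\phi_n}A_1\Big(\frac nue^{i\phi}\Big)e^{n(e^{i\phi}-1-i\phi)}\,d\phi=(A_1(\zeta)+o(1))\,m_n.$$

To see this, substitute $\phi=v/\sqrt n$, dominate the integrand by $Ce^{-2v^2/\pi^2}$, and use Stirling's formula.

A vertical part occurs only when $x<0$. It contributes $O(e^{z_2u}z_2^{-n})$, which is $o(s_n(u))$ by (8.10). Thus

$$\frac{P_n(u)}{n!\,m_n}=(a+o(1))\frac{s_n(u)}{m_n}+A_1(\zeta)+o(1).$$

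By (8.11), this tends to $+\infty$ if $\zeta\ge1$. If $\zeta<1$, its lower limit is at least $a/(1-\zeta)+A_1(\zeta)=A(\zeta)>0$. □

## References

Bingham, N. H., Goldie, C. M., and Teugels, J. L. (1987). *Regular Variation.* Cambridge University Press.

Bingham, N. H. and Inoue, A. (2000). Tauberian and Mercerian theorems for systems of kernels. *Journal of Mathematical Analysis and Applications*, 252:177–197.

Bogachev, L. V., Derfel, G., and Molchanov, S. A. (2015). On bounded continuous solutions of the archetypal equation with rescaling. *Proceedings of the Royal Society A*, 471.

Boyer, R. P. and Goh, W. M. Y. (2008). Appell polynomials and their zero attractors. arXiv:0809.1266.

Breiman, L. (1965). On some limit theorems similar to the arc-sin law. *Theory of Probability and its Applications*, 10:323–331.

Drasin, D. and Shea, D. F. (1976). Convolution inequalities, regular variation and exceptional sets. *Journal d'Analyse Mathématique*, 29:232–293.

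Kano, Y. (1994). Consistency property of elliptical probability density functions. *Journal of Multivariate Analysis*, 51:139–147.

Maume-Deschamps, V., Rullière, D., and Usseglio-Carleve, A. (2017). Quantile predictions for elliptical random fields. *Journal of Multivariate Analysis*, 159:1–17.

Maume-Deschamps, V., Rullière, D., and Usseglio-Carleve, A. (2018). Spatial expectile predictions for elliptical random fields. *Methodology and Computing in Applied Probability*, 20:643–671.

Newey, W. and Powell, J. (1987). Asymmetric least squares estimation and testing. *Econometrica*, 55:819–847.

Usseglio-Carleve, A. (2018). Estimation of conditional extreme risk measures from heavy-tailed elliptical random vectors. *Electronic Journal of Statistics*, 12:4057–4093. arXiv:1801.09884.
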